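\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Step Lengths and Superlinear Convergence of an Interior Point Algorithm
on Linear Semi-definite Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

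\begin{abstract}
A theorem of Sim states that, under strict complementarity, the
predictor-corrector algorithm of Potra and Sheng converges superlinearly on the
homogeneous model of a linear semi-definite feasibility problem whenever the
initial iterate is dual feasible. The algorithm allows any predictor step length
in an interval $[\alpha_1,\alpha_2]$. We show that the theorem is false in this
generality: on a $3\times3$ problem satisfying all its hypotheses, allowed step
lengths give only linear convergence. We give a direct and elementary proof of
its conclusion for the closed-form step length $\alpha_1$ and for a range of
longer steps. This proof needs no dual feasibility and applies to every
semi-definite program with a strictly complementary solution.
\end{abstract}

\section{Introduction}

Linear matrix inequalities, and linear semi-definite feasibility problems
(LSDFPs) in general, are semi-definite programs (SDPs) with a zero objective.
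They are usually solved by primal-dual path following interior point algorithms.
The iteration complexity of these algorithms is well understood, but their local
convergence is less so. This paper concerns the predictor-corrector algorithm of
Potra and Sheng \cite{Potra} on the homogeneous feasibility model. It extends the
method of Mizuno, Todd and Ye \cite{MTY}, and we consider it with the dual
Helmberg-Kojima-Monteiro (HKM) direction.

For directions of this type, proofs of superlinear convergence have needed more
than strict complementarity. Kojima, Shida and Shindoh \cite{Kojima} illustrated
the difficulty by an example. They then assumed nondegeneracy and forced the
iterates to approach the central path tangentially. Luo, Sturm and Zhang
\cite{Luo}, using a symmetric direction, dispensed with nondegeneracy but let the
neighborhood of the path shrink. Potra and Sheng \cite{Potra2,Potra1} gave
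sufficient conditions on the generated sequence, such as
$X_kY_k/\sqrt{\mu_k}\to0$. Sim \cite{Sim1,Sim6} studied LSDFPs under conditions
on the initial iterate. A recent account of this literature is in \cite{MST}.

The work closest to ours is \cite{Sim}. Its main result, Theorem 4.1, asserts
that $\mu_{k+1}/\mu_k\to0$ on the homogeneous model of a strictly complementary
LSDFP if the initial iterate is dual feasible. The proof reformulates the model
and invokes \cite[Theorem 5.1]{Sim1}, which rests on the asymptotics of
off-central paths defined by differential equations.

Our aim was a simpler proof of that theorem. \emph{We do not prove it at full
strength, because at full strength it is false.} The algorithm may take any
predictor step length $\alpha\in[\alpha_1,\alpha_2]$, and the choice matters. We
prove two results.
\begin{enumerate}[(i)]
\item Convergence is superlinear for $\alpha=\alpha_1$, and more generally if
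$\alpha^2\delta\le(1-\alpha)/4$, where $\delta$ is the quantity from which
$\alpha_1$ is computed (Theorem \ref{thm:main}). This holds for all allowed
neighborhood sizes, for every initial iterate in the neighborhood, and for any
objective. The proof uses only trace inequalities and compactness.
\item For all allowed neighborhood sizes, there is a run that satisfies every
hypothesis of \cite[Theorem 4.1]{Sim} and converges only linearly (Theorem
\ref{thm:counter}). For small neighborhoods, this run takes $\alpha=\alpha_2$ at
every iteration.
\end{enumerate}
We have not found either result in the literature.

Section \ref{sec:model} recalls the model, and Section \ref{sec:subspace} writes
it in terms of one subspace. Section \ref{sec:alg} states the algorithm and
proves (i) and (ii). Section \ref{sec:conclusion} concludes.

\subsection{Notations}

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite
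and positive definite matrices of order $n$. The inner product is
$\ip{A}{B}=\Tr(A^TB)$, with Frobenius norm $\|\cdot\|$. The spectral norm is
$\|\cdot\|_2$. Put $\sym M=(M+M^T)/2$ and $\skw M=(M-M^T)/2$. Then
\begin{equation}\label{eq:trace}
\Tr(M^2)=\|\sym M\|^2-\|\skw M\|^2 .
\end{equation}
In particular, a symmetric matrix similar to $M$ has norm at most $\|\sym M\|$.

\section{The Feasibility Problem and its Homogeneous Model}\label{sec:model}

For $C,A_1,\dots,A_m\in S^n$ and $b\in\mathbb{R}^m$, consider the primal-dual pair
\[
\min\{\ip{C}{\sX} : \ip{A_i}{\sX}=b_i\ \forall i,\ \sX\in S^n_+\},\qquad
\max\Big\{b^Ty : \sum_i y_iA_i+\sY=C,\ \sY\in S^n_+\Big\}.
\]
The LSDFP of \cite{Sim} is the case $C=0$, $b\neq0$. The following is assumed
throughout.

\begin{assumption}\label{ass}
(a) The matrices $A_i$ are linearly independent. (b) Some feasible
$(\sX^*,y^*,\sY^*)$ satisfies $\sX^*\sY^*=0$ and $\sX^*+\sY^*\in S^n_{++}$.
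\end{assumption}

For a feasible problem with $C=0$, both optimal values are zero, so (b) is
Assumption 4.1 of \cite{Sim}. That paper also assumes a strictly feasible dual,
which we do not need.

The homogeneous feasibility model \cite{Potra} asks for $\sX,\sY\in S^n_+$,
$\tau,\kappa\ge0$ and $y\in\mathbb{R}^m$ with
\begin{equation}\label{eq:model}
\ip{A_i}{\sX}=b_i\tau\ \ \forall i,\qquad \sum_i y_iA_i+\sY=\tau C,\qquad
\kappa=b^Ty-\ip{C}{\sX}.
\end{equation}

\section{The Homogeneous Model as a Problem on a Subspace}\label{sec:subspace}

Let $N=n+1$. We work with $X=\Diag(\sX,\tau)$ and $Y=\Diag(\sY,\kappa)$, and
write $\mathcal S\subset S^N$ for the space of matrices of this shape. Let
$\cL\subset\mathcal S\times\mathcal S$ be the subspace of pairs that satisfy
\eqref{eq:model} for some $y$. Assumption \ref{ass}(a) gives
$\dim\cL=\dim\mathcal S$, and \eqref{eq:model} gives
\begin{equation}\label{eq:orth}
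\ip{A}{B}=0\qquad\text{for all }(A,B)\in\cL .
\end{equation}
The pair $X^*=\Diag(\sX^*,1)$, $Y^*=\Diag(\sY^*,0)$ lies in $\cL$. Let $P$ and
$Q=I-P$ be the orthogonal projectors onto the ranges of $X^*$ and $Y^*$. The
corresponding blocks of a matrix $M$ are written $M_{PP},M_{PQ},M_{QP},M_{QQ}$.

\section{A Predictor-Corrector Algorithm on the Homogeneous Model}\label{sec:alg}

For positive definite $X,Y\in\mathcal S$, put
\[
\mu=\ip{X}{Y}/N,\qquad \rho=\|Y^{1/2}XY^{1/2}/\mu-I\|,\qquad
H_{X,Y}(B)=\sym(XBY^{-1}).
\]
The neighborhood $\cN(\beta,\mu)$ consists of the positive definite pairs with the
given $\mu$ and with $\rho\le\beta$. Note that $H_{X,Y}(Y)=X$ and that
$\ip{B}{H_{X,Y}(B)}>0$ for symmetric $B\ne0$. By \eqref{eq:orth}, the map
$(A,B)\mapsto A+H_{X,Y}(B)$ from $\cL$ to $\mathcal S$ is injective, hence
bijective. So the linear systems below have unique solutions.

The following is Algorithm 4.1 of \cite{Sim} in this notation. We omit the
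stopping test, since we study the infinite sequence, and the variable $y$, which
does not affect the other variables.

\begin{algorithm}\label{alg}
Fix $\beta_1,\beta_2$ with $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1<\beta_2<1/2$, and
take $(X_0,Y_0)\in\cN(\beta_1,\mu_0)$. For $k=0,1,\dots$, let $(X,Y)=(X_k,Y_k)$
and perform two steps.

\smallskip\noindent\textbf{Predictor.} Solve
\[
\Delta X+H_{X,Y}(\Delta Y)=-X,\qquad (U,V):=(X+\Delta X,Y+\Delta Y)\in\cL .
\]
Put
\[
\delta=\frac{\|Y^{1/2}\Delta X\Delta Y\,Y^{-1/2}\|}{\mu_k},\qquad
\alpha_1=\frac{2}{1+\sqrt{1+4\delta/(\beta_2-\beta_1)}}.
\]
Let $\alpha_2$ be the largest number in $[0,1]$ such that
$(X+a\Delta X,Y+a\Delta Y)\in\cN(\beta_2,(1-a)\mu_k)$ for $0\le a<\alpha_2$.
Choose $\alpha\in[\alpha_1,\alpha_2]$, and set
\[
(\bar X,\bar Y)=(X+\alpha\Delta X,Y+\alpha\Delta Y),\qquad
\mu_{k+1}=(1-\alpha)\mu_k .
\]

\noindent\textbf{Corrector.}\footnote{In \cite{Sim} the target of the corrector is
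written $\sigma\mu$ with $\sigma=1-\alpha$. This means $(1-\alpha)\mu_k$, as
Remark 4.1 of that paper requires.} Solve
\[
\Delta X_c+H_{\bar X,\bar Y}(\Delta Y_c)=\mu_{k+1}\bar Y^{-1}-\bar X,\qquad
(\Delta X_c,\Delta Y_c)\in\cL,
\]
and set $(X_{k+1},Y_{k+1})=(\bar X+\Delta X_c,\bar Y+\Delta Y_c)$.
\end{algorithm}

If $\alpha=1$, the predictor reaches $\mu=0$ and the run ends. We consider runs in
which this does not happen. The only fact we import is that the algorithm is well
defined: $\alpha_1\le\alpha_2$ and $(X_k,Y_k)\in\cN(\beta_1,\mu_k)$ for all $k$
\cite{Potra,Potra1}.

We write $\rho,\bar\rho,\rho_+$ for the values of $\rho$ at the current, predicted
and next points, and add an index $k$ when needed. Put
\[
\theta=1-\alpha,\qquad \lambda=\alpha^2/\theta .
\]
Then $\lambda$ increases with $\alpha$, and $\alpha_1$ is the step length at which
$\lambda\delta=\beta_2-\beta_1$. Hence
\begin{equation}\label{eq:ratio}
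\mu_{k+1}/\mu_k=\theta_k\le\delta_k/(\beta_2-\beta_1).
\end{equation}

A \emph{scaling} is a map $(A,B)\mapsto(TAT^T,cT^{-T}BT^{-1})$, with $T$
invertible and $c>0$, applied to points, directions and $\cL$ alike. It multiplies
$\mu$ by $c$, and it preserves \eqref{eq:orth}, both linear systems, $\rho$ and
$\delta$. To \emph{normalize} $(X,Y)$ is to scale it so that $Y=I$ and $\mu=1$.
Then $X=I+E$ with $\|E\|=\rho<1/2$. At a normalized iterate we define
\[
J=V-V^2,\qquad K=\skw(XV)=\skw(EV),\qquad G=\Delta X\Delta Y .
\]
The predictor has $\Delta Y=V-I$ and $\Delta X=-\sym(XV)=K-XV$. Therefore
\begin{equation}\label{eq:G}
\|G\|=\delta,\qquad G=XJ-K(I-V),\qquad
\bar X\bar Y/\theta=X+(\alpha+\lambda)K+\lambda G .
\end{equation}
Also, $\ip{U}{V}=0$ reads $\Tr(VXV)=\Tr(XV)$, so $\Tr(VXV)\le\Tr X=N$ by the
Cauchy--Schwarz inequality. Thus the normalized $U$ and $V$ are bounded, and so is
$\delta_k$. It follows that $\alpha_1$ stays away from zero and $\mu_k\to0$.

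The next proposition describes one iteration. The estimates in (a) are of a
standard kind \cite{MTY,Potra1,deKlerk}.

\begin{proposition}\label{prop:step}
At a normalized iterate:
\begin{enumerate}[(a)]
\item $\bar\rho\le\rho+\lambda\delta$ and $\rho_+\le g(\bar\rho)$, where
$g(x)=x^2/(2-2x)^{3/2}$;
\item $\|K\|\le3\delta$;
\item $\bar\rho^{\,2}\le\|E+\lambda XJ\|^2
+\lambda\|K\|\big(\|K\|+\rho\|J\|(1+\lambda\|V\|_2)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first bound follows from \eqref{eq:trace} and \eqref{eq:G}. For the
second, normalize the predicted point instead, so that $\bar X=I+\bar E$. The
corrector $(A,B)$ satisfies $\ip AB=0$ and $A+B=-\bar E-\sym(\bar EB)$. Hence
\[
\|A\|^2+\|B\|^2\le\bar\rho^{\,2}(1+\|B\|)^2
\le\frac{\bar\rho^{\,2}}{1-\bar\rho}+\bar\rho\|B\|^2,
\quad\text{so}\quad
\|A\|\|B\|\le\frac{\bar\rho^{\,2}}{2(1-\bar\rho)^{3/2}} .
\]
Since $\sym((\bar X+A)(I+B))=I+\sym(AB)$, we get
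$\rho_+\le\|\sym(AB)\|\le\|A\|\|B\|/\sqrt2$. To see the last inequality, take
$\|A\|=\|B\|=1$. Then $4\sym(AB)=(A+B)^2-(A-B)^2$ is a difference of two positive
semi-definite matrices of trace $2$, so its norm is at most $\sqrt8$.

(b) Since $K$ is skew, \eqref{eq:G} gives $\ip GJ=\Tr(JXJ)\ge\|J\|^2/2$, so
$\|J\|\le2\delta$. Moreover $2\skw G=-\skw(XV^2)=\skw(EJ)-K$. Hence
$\|K\|\le2\delta+\rho\|J\|\le3\delta$.

(c) Let $M=X(I-\alpha V)$. Then $\sym M=\bar X$ and $\skw M=-\alpha K$. As
$\bar Y=\theta I+\alpha V$, we have $M\bar Y=\theta X(I+\lambda J)$. So
$E+\lambda XJ$ is similar to $\bar Y^{1/2}M\bar Y^{1/2}/\theta-I$, and
\eqref{eq:trace} gives
\[
\bar\rho^{\,2}=\Tr\big((E+\lambda XJ)^2\big)
+(\alpha/\theta)^2\ip{K}{\bar YK\bar Y}.
\]
Taking skew parts in $\bar YM\bar Y=\theta\bar YX(I+\lambda J)$ gives
\[
(\alpha/\theta)^2\,\bar YK\bar Y
=\lambda K-\lambda\skw\big((\alpha I+\lambda V)EJ\big).
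\]
These two identities imply (c).
\end{proof}

\subsection{Superlinear Convergence}

We consider step lengths in $[\alpha_1,\alpha_2]$ that satisfy
\begin{equation}\label{eq:rule}
\lambda_k\delta_k\le1/4\qquad\text{for all large }k .
\end{equation}

\begin{remark}
The choice $\alpha=\alpha_1$ satisfies \eqref{eq:rule}, because
$\beta_2-\beta_1<1/4$. This is clear if $\beta_2\le1/4$. If $1/4<\beta_2<0.3$,
then $\beta_1>1/18$. If $\beta_2\ge0.3$, then $\beta_1>\beta_2^2\ge\beta_2-1/4$.
\end{remark}

\begin{proposition}\label{prop:small}
Under \eqref{eq:rule}, we have $\rho_k\le\frac1{16}$ and
$\rho_{k+1}\le\frac58\bar\rho_k^{\,2}$ for all large $k$.
\end{proposition}

\begin{proof}
For $0\le x\le\frac5{16}$ we have $g(x)\le\frac58x^2<\frac1{16}$. The convex
function $g(x)+\frac14-x$ is thus negative at $\frac5{16}$ and zero at $\frac12$,
so it is negative on $[\frac5{16},\frac12)$. By Proposition \ref{prop:step}(a),
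$\ell=\limsup\bar\rho_k\le\beta_2<\frac12$ satisfies $\ell\le g(\ell)+\frac14$.
Hence $\ell<\frac5{16}$, and both claims follow.
\end{proof}

To pass to the limit, we \emph{balance} a pair at level $\mu$. This is the scaling
with $T=P+\mu^{-1/2}Q$ and $c=1/\mu$:
\[
X'=\begin{pmatrix}X_{PP}&X_{PQ}/\sqrt\mu\\ X_{QP}/\sqrt\mu&X_{QQ}/\mu\end{pmatrix},
\qquad
Y'=\begin{pmatrix}Y_{PP}/\mu&Y_{PQ}/\sqrt\mu\\ Y_{QP}/\sqrt\mu&Y_{QQ}\end{pmatrix}.
\]
This rescaling is familiar from the study of weighted and off-central paths
\cite{LuMonteiro,SimZhao}. The block estimates below, and the idea of comparing an
iterate with a nearby exact solution of the linear equations, go back to
\cite{Kojima,Luo,Potra1}.

\begin{proposition}\label{prop:balance}
Let $(X,Y)$ range over the iterates and predicted points, each balanced at its own
$\mu$. Then $X'$, $Y'$ and their inverses are bounded. Moreover, $\cL$ contains a
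pair whose balanced form is $(\sym(PX'),\sym(QY'))+O(\sqrt\mu)$.
\end{proposition}

\begin{proof}
Put $t=\mu/\mu_0$. By induction, $w=(X-tX_0,Y-tY_0)\in\cL$. Applying
\eqref{eq:orth} to $w$ and to $w+(X^*,Y^*)$ gives
\[
\ip X{Y_0}+\ip{X_0}Y=(1+t)N\mu_0,\qquad
\ip X{Y^*}+\ip{X^*}Y=t\big(\ip{X_0}{Y^*}+\ip{X^*}{Y_0}\big).
\]
So $X,Y=O(1)$ and $X_{QQ},Y_{PP}=O(\mu)$. Positive definiteness then gives
$X_{PQ},Y_{PQ}=O(\sqrt\mu)$. Thus $X'$ and $Y'$ are bounded. So are their inverses,
since $\rho<1/2$ implies $(Y')^{-1}\preceq2X'$ and $(X')^{-1}\preceq2Y'$.

For a fixed linear map $\Phi$ on $\cL$, the distance from $w$ to $\ker\Phi$ is
$O(\|\Phi w\|)$. Hence $(X,Y)$ is within $O(\mu)$ of a pair $(A,B)\in\cL$ with
$A_{QQ}=0$ and $B_{PP}=0$. It is also within $O(\sqrt\mu)$ of such a pair which in
addition has $A_{PQ}=B_{PQ}=0$. The average of these two pairs is as required.
\end{proof}

In iteration $k$, balance $(X_k,Y_k)$ and $(U_k,V_k)$ at level $\mu_k$, and balance
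the predicted and next points at level $\mu_{k+1}$. All four pairs are bounded. So
every subsequence has a further subsequence along which they converge, and
$\delta_{k+1}$ converges too. We call the limit
\[
(X,Y),\quad(U,V),\quad(\bar X,\bar Y),\quad(X_+,Y_+)
\]
a \emph{limit iteration}, and write $\rho,\delta,\bar\rho,\rho_+,\delta_+$ for the
limits of the corresponding numbers. The three points are positive definite.
Normalizing with $T=Y^{1/2}$ is continuous, so $E,J,K,G$ have limits as well.

By \eqref{eq:orth} and Proposition \ref{prop:balance},
\begin{equation}\label{eq:limorth}
\ip AB=0\quad\text{for all $(A,B)$ in the span of $(U,V)$ and
$(\sym(PX),\sym(QY))$}.
\end{equation}
The same argument, applied to each of the three points, gives
\begin{equation}\label{eq:off}
\ip{X_{PQ}}{Y_{PQ}}=\ip{\bar X_{PQ}}{\bar Y_{PQ}}
=\ip{(X_+)_{PQ}}{(Y_+)_{PQ}}=0 .
\end{equation}

The next proposition is the key step. It shows that the normalized $V$ is a
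projector up to an error of second order.

\begin{proposition}\label{prop:key}
In a limit iteration:
\begin{enumerate}[(a)]
\item if $X$ and $Y$ commute with $Q$, then $\delta=0$;
\item if $\rho\le\frac1{16}$, then $\|K\|\le\frac35\rho$,
$\|J\|\le\frac52\rho\|K\|$, and the normalized $V$ has $\|V\|_2\le\frac{11}{10}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W$ and $R$ be the symmetric and skew parts of $Y^{1/2}QY^{-1/2}$. This matrix
is idempotent, so $W-W^2=R^2$. Hence $\|W-\frac12I\|_2\le\frac12+\|R\|$. After
normalization, the two pairs in \eqref{eq:limorth} are
\[
\big(X-\sym(XV),\,V\big)\qquad\text{and}\qquad
\big(X-\sym(XW)-\sym(RE),\,W\big).
\]
Put $Z=V-W$. Applying \eqref{eq:limorth} to their difference and to the second
pair gives
\[
\Tr(ZXZ)=\Tr(REZ),\qquad \Tr(RXR^T)=-\Tr(REW).
\]
Since $R$ is skew, $\Tr(REW)=\Tr(RE(W-\frac12I))=\Tr(RK)-\Tr(REZ)$. Therefore
\begin{equation}\label{eq:three}
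(1-\rho)\|Z\|\le\rho\|R\|,\qquad
(1-\rho)\|R\|\le\min\big\{\rho(\tfrac12+\|R\|),\ \|K\|+\rho\|Z\|\big\}.
\end{equation}

(a) Here $R=0$, so $Z=0$ and $V=Q$. Then $J=K=0$, and $G=0$ by \eqref{eq:G}.

(b) From \eqref{eq:three} we obtain $\|R\|\le\rho$,
$\|Z\|\le\frac{16}{15}\rho\|R\|$ and $\|R\|\le\frac{15}{14}\|K\|$. So both
$W-\frac12I$ and $V-\frac12I$ have spectral norm at most $\frac35$. This gives the
bounds on $V$ and on $K=\skw(E(V-\frac12I))$. Finally,
$J=R^2-(W-\frac12I)Z-Z(V-\frac12I)$, so
\[
\|J\|\le\big(1+\tfrac65\cdot\tfrac{16}{15}\big)\rho\|R\|\le\tfrac52\rho\|K\| .
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dichotomy}
Under \eqref{eq:rule}, every limit iteration satisfies the following:
\begin{enumerate}[(a)]
\item if $\delta>0$, then $\rho>0$ and $\rho_+\le\frac34\rho$;
\item if $\delta=0$, then $\delta_+=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Proposition \ref{prop:small}, $\rho\le\frac1{16}$, so Proposition
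\ref{prop:key}(b) applies. If $\rho=0$, then $K=J=0$ and hence $\delta=0$. So
$\rho>0$.

As $\delta>0$, the $\lambda_k$ are bounded along the subsequence, and we may assume
that they tend to some $\lambda$. Proposition \ref{prop:step} then passes to the
limit. We have $\lambda\|K\|\le3\lambda\delta\le\frac34$, so
$\lambda\|J\|\le\frac{15}8\rho$. Also $\|J\|\le\frac32\rho^2$. It follows that
$\|E+\lambda XJ\|\le3\rho$ and $\|J\|(1+\lambda\|V\|_2)\le\frac3{20}$. Now
Proposition \ref{prop:step}(c) gives
\[
\bar\rho^{\,2}\le9\rho^2+\tfrac34\big(\tfrac35+\tfrac3{20}\big)\rho\le\tfrac98\rho,
\qquad\text{so}\qquad \rho_+\le\tfrac58\bar\rho^{\,2}\le\tfrac34\rho .
\]

(b) Along the subsequence, $\theta_k\to0$ by \eqref{eq:ratio}. By \eqref{eq:G},
\eqref{eq:rule} and Proposition \ref{prop:step}(b), the matrices
$Y_k^{1/2}\bar X_k\bar Y_kY_k^{-1/2}/\mu_{k+1}$ are bounded. Since $Y_k=O(1)$ and
$Y_k^{-1}=O(1/\mu_k)$, we get
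\[
\bar X_k\bar Y_k/\sqrt{\mu_{k+1}}=O(\sqrt{\theta_k})\to0 .
\]
The $PQ$ block of the left side is the $PQ$ block of $\bar X_k'\bar Y_k'$. In the
limit, therefore, $\bar X_{PQ}=-\bar X_{PP}\bar Y_{PQ}\bar Y_{QQ}^{-1}$. Together
with \eqref{eq:off}, this forces $\bar X_{PQ}=\bar Y_{PQ}=0$.

The corrector equation has the limit
$X_++H_{\bar X,\bar Y}(Y_+)=\bar X+\bar Y^{-1}$. Let $A$ and $B$ be the block
off-diagonal parts of $X_+$ and $Y_+$. As $\bar X$ and $\bar Y$ are block diagonal,
$A+H_{\bar X,\bar Y}(B)=0$. By \eqref{eq:off}, $\ip AB=0$, so $A=B=0$. Proposition
\ref{prop:key}(a), applied to a limit of the iterations $k+1$, gives $\delta_+=0$.
\end{proof}

We can now prove the corrected form of \cite[Theorem 4.1]{Sim}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and start Algorithm \ref{alg} at any point of
$\cN(\beta_1,\mu_0)$. If the step lengths satisfy \eqref{eq:rule}, and in
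particular if $\alpha=\alpha_1$ at every iteration, then $\mu_{k+1}/\mu_k\to0$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of accumulation points of the bounded sequence
$(\rho_k,\delta_k)$ whose second coordinate is positive. Suppose that $\Omega$ is
nonempty, and let $\rho^*$ be the supremum of the first coordinate on $\Omega$. By
Proposition \ref{prop:dichotomy}(a), $\rho^*>0$.

Each point of $\Omega$ is the pair $(\rho_+,\delta_+)$ of some limit iteration. By
Proposition \ref{prop:dichotomy}(b), the pair $(\rho,\delta)$ of that iteration
also lies in $\Omega$. So $\rho_+\le\frac34\rho^*$ by part (a). Hence
$\rho^*\le\frac34\rho^*$, a contradiction. Thus $\delta_k\to0$, and
\eqref{eq:ratio} completes the proof.
\end{proof}

\begin{remark}\label{rem:slater}
If $\sX^*$ is positive definite, as for a strictly feasible LSDFP with $C=0$, then
\eqref{eq:rule} is not needed. Indeed $Q=0$, so Proposition \ref{prop:key}(a) gives
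$\delta_k\to0$ for all step lengths in $[\alpha_1,\alpha_2]$.
\end{remark}

\subsection{Linear Convergence with Longer Steps}

We now show that a restriction such as \eqref{eq:rule} is necessary in general.
Take $n=m=3$, $C=0$, $b=(1,0,0)^T$ and
\begin{equation}\label{eq:example}
A_1=\Diag(1,0,0),\qquad A_2=e_1e_2^T+e_2e_1^T,\qquad A_3=\Diag(0,1,1).
\end{equation}
Assumption \ref{ass} holds with $\sX^*=A_1$, $y^*=(0,0,-1)^T$ and $\sY^*=A_3$. For
small $\eps>0$, start from
\begin{equation}\label{eq:start}
\sX_0=I,\qquad y_0=-(1,\eps^3,1)^T,\qquad \sY_0=I+\eps^3A_2,\qquad
\tau_0=\kappa_0=1 .
\end{equation}
The pair $(y_0,\sY_0)$ is strictly dual feasible. Also $\mu_0=1$, and
$\rho_0=\sqrt2\,\eps^3\le\eps^2/2\le\beta_1$ if $\eps\le\min\{\beta_2,1/3\}$. So all
hypotheses of \cite[Theorem 4.1]{Sim} hold.

Define $\alpha(\eps)$ in the same way as $\alpha_2$, with $\eps$ in place of
$\beta_2$.

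\begin{theorem}\label{thm:counter}
There is an absolute constant $\eps_0>0$ with the following property. Let
$\beta_1,\beta_2$ be any parameters allowed in Algorithm \ref{alg}, and let
$0<\eps\le\min\{\eps_0,\beta_2\}$. Run the algorithm on \eqref{eq:example} from
\eqref{eq:start} with $\alpha=\alpha(\eps)$. Then $\alpha_1\le\alpha\le\alpha_2$ and
$\alpha<1$ at every iteration, and
\[
\frac{\mu_{k+1}}{\mu_k}=\frac{\eps^4}{64}\,(1+O(\eps))\ge\frac{\eps^4}{100}
\qquad\text{for all }k\ge1 .
\]
In particular, if $\beta_2\le\eps_0$ and $\eps=\beta_2$, then the choice
$\alpha=\alpha_2$ gives only linear convergence.
\end{theorem}

\begin{proof}
All implied constants are absolute, and $\eps_0$ is taken sufficiently small.

\emph{Step 1: the search directions.} Consider points $(X,Y)$ of order $4$ with $X$
diagonal, $X_{11}=X_{44}$, $Y_{13}=Y_{23}=0$ and $Y_{22}=Y_{33}$. The initial point
has this form, and the directions found below preserve it. Scale such a point with
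$T=X^{-1/2}$ and $c=1/\mu$. Then $X$ becomes $I$, and the diagonal and $(1,2)$
entries of $Y$ become
\[
p_i=X_{ii}Y_{ii}/\mu\quad(1\le i\le4),\qquad z=\sqrt{X_{11}X_{22}}\,Y_{12}/\mu .
\]
Thus $\rho^2=\sum_i(p_i-1)^2+2z^2$. The scaled $\cL$ consists of the pairs $(A,B)$
with
\begin{equation}\label{eq:L}
\begin{gathered}
A_{11}=A_{44},\qquad A_{12}=0,\qquad p_2A_{22}+p_3A_{33}=0,\\
B_{11}+B_{44}=0,\qquad B_{13}=B_{23}=0,\qquad B_{22}/p_2=B_{33}/p_3 .
\end{gathered}
\end{equation}
Put $F=Y+\Delta Y$. Both Newton equations read
$\Delta X+\sym(FY^{-1})=\sigma Y^{-1}$, with $\sigma=0$ for the predictor and
$\sigma=1$ for the corrector. Direct multiplication shows that this equation holds
for $\Delta X=\Diag(d_1,d_2,d_3,d_4)$ and
\begin{equation}\label{eq:F}
F=\sigma I-\Diag(p_1d_1-h,\ p_2d_2+h,\ p_3d_3,\ p_4d_4)
-z\,\frac{p_1d_1+p_2d_2}{p_1+p_2}\,(e_1e_2^T+e_2e_1^T),
\end{equation}
where
\begin{equation}\label{eq:h}
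h=\frac{z^2(d_1-d_2)}{p_1+p_2}.
\end{equation}
Let $s=p_1+p_4$ and $t=p_2+p_3$. The predictor requires $(I+\Delta X,F)\in\cL$, and
the corrector requires $(\Delta X,F-Y)\in\cL$. By \eqref{eq:L}, these hold for
\begin{align}
\text{predictor:}\quad&d_1=d_4=\frac hs,\qquad d_2=-1-\frac{p_3h}{p_2t},\qquad
d_3=-1+\frac ht;\label{eq:pred}\\
\text{corrector:}\quad&d_1=d_4=\frac{2-s+h}s,\qquad
p_2d_2=-p_3d_3=\frac{p_3-p_2-p_3h}t.\label{eq:corr}
\end{align}
In each case \eqref{eq:h} becomes a linear equation for $h$. For $Y$ near $I$ its
coefficient is $1+O(z^2)$, so it is solvable. By uniqueness, these are the
directions of the algorithm.

We show by induction that every iterate satisfies
\begin{equation}\label{eq:inv}
|p_i-1|\le\eps^3\quad(1\le i\le4),\qquad 0<|z|\le\eps^3 .
\end{equation}
This holds for \eqref{eq:start}. Assume that it holds at the current iterate.

\emph{Step 2: the predictor.} By \eqref{eq:F}--\eqref{eq:pred},
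\[
h=\tfrac12z^2(1+O(\eps^3))>0,\qquad F_{12}=\tfrac12z(1+O(\eps^3)).
\]
Parametrize the step by $\xi=\alpha h/\theta$. This increases with $\alpha$, and
$1/\theta=1+\xi/h$. The predicted point has
$\bar Y_{12}=\frac12(1+\theta)z(1+O(\eps^3))$, and its diagonals are
\begin{align*}
\bar X:\quad&\Big(1+\frac{\alpha h}s,\ \ \theta\Big(1-\frac{\xi p_3}{p_2t}\Big),\ \
\theta\Big(1+\frac\xi t\Big),\ \ 1+\frac{\alpha h}s\Big),\\
\bar Y:\quad&\Big(\theta\Big(p_1+\frac{\xi p_4}s\Big),\ \
p_2\Big(1-\frac{\alpha h}t\Big),\ \ p_3\Big(1-\frac{\alpha h}t\Big),\ \
\theta p_4\Big(1-\frac\xi s\Big)\Big).
\end{align*}
Its value of $\mu$ is $\theta$. Uniformly for $0\le\xi\le2\eps^2$, its parameters
are therefore
\begin{equation}\label{eq:bar}
\begin{gathered}
\bar p_1,\bar p_3=1+\tfrac12\xi+O(\eps^3),\qquad
\bar p_2,\bar p_4=1-\tfrac12\xi+O(\eps^3),\\
\bar z^2=\frac{(1+\theta)^2z^2}{4\theta}(1+O(\eps^2))=\tfrac12\xi+O(\eps^4).
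\end{gathered}
\end{equation}
On this range the point is positive definite, and
$\bar\rho^{\,2}=\xi+O(\eps^4)$. So the step $\alpha(\eps)$ has
\begin{equation}\label{eq:theta}
\xi=\eps^2+O(\eps^4),\qquad
\theta=\frac h{h+\xi}=\frac{z^2}{2\eps^2}(1+O(\eps^2))>0 .
\end{equation}

This step is allowed. First, $\alpha(\eps)\le\alpha_2$ because $\eps\le\beta_2$.
Next, $(\Delta X\Delta Y)_{21}=d_2(F_{12}-z)=\frac12z(1+O(\eps^3))$ and
$Y=I+O(\eps^3)$, so $\delta\ge|z|/3$. By \eqref{eq:inv} and \eqref{eq:theta},
$\lambda\delta\ge1/(2\eps)>\beta_2-\beta_1$. Hence $\alpha(\eps)>\alpha_1$.

\emph{Step 3: the corrector.} Apply Step 1 at the predicted point, whose parameters
are \eqref{eq:bar} with $\xi=\eps^2+O(\eps^4)$. Now $s,t=2+O(\eps^3)$ and
$\bar p_3-\bar p_2=\eps^2+O(\eps^3)$. By \eqref{eq:corr}, $d_i=O(\eps^2+|h|)$, so
\eqref{eq:h} gives $h=O(\eps^4)$. Consequently
\[
d_1=d_4=O(\eps^3),\qquad d_2=\tfrac12\eps^2+O(\eps^3),\qquad
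d_3=-\tfrac12\eps^2+O(\eps^3).
\]
By \eqref{eq:F}, the next iterate has the parameters
\begin{align*}
p_i^+&=(1+d_i)\big(1-\bar p_id_i+O(\eps^4)\big)=1+O(\eps^4),\\
|z^+|&=\sqrt{(1+d_1)(1+d_2)}\;|\bar z|\,
\frac{|\bar p_1d_1+\bar p_2d_2|}{\bar p_1+\bar p_2}
=\frac{\eps^3}{4\sqrt2}(1+O(\eps)).
\end{align*}
So \eqref{eq:inv} holds again. Substituting this value of $z$ in \eqref{eq:theta}
gives the stated ratio for every $k\ge1$.
\end{proof}

\begin{remark}
The proof in \cite{Sim} fails where it verifies Condition (52) of
\cite[Theorem 5.1]{Sim1}. As restated in the appendix of \cite{Sim}, this condition
requires $\ip B{Y_0}=0$ for every $B$ with $B=PBP$ in the row space of the
constraints on $Y$. In the homogeneous model, $X^*$ is such a matrix, and
$\ip{X^*}{Y_0}>0$. So the condition never holds. A dual feasible start does violate
only one row of the constraints, as observed in \cite{Sim}. However, the
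elimination that leads to Condition (52) adds multiples of that row to the others.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A dual feasible initial iterate does not guarantee superlinear convergence of
Algorithm \ref{alg} on an LSDFP when the step length is arbitrary in
$[\alpha_1,\alpha_2]$. With the step length $\alpha_1$, or any step lengths
satisfying \eqref{eq:rule}, strict complementarity suffices, for any objective and
any initial iterate in the neighborhood. We have not determined the best constant
in \eqref{eq:rule}, or whether $\alpha_2$ can fail for every $\beta_2<1/2$. We have
also not treated the Nesterov-Todd direction.

\begin{thebibliography}{99}

\bibitem{deKlerk}
E.~de Klerk. \emph{Aspects of Semidefinite Programming: Interior Point Algorithms
and Selected Applications}. Kluwer, 2002.

\bibitem{Kojima}
M.~Kojima, M.~Shida, and S.~Shindoh. Local convergence of predictor-corrector
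infeasible-interior-point algorithms for SDPs and SDLCPs.
\emph{Mathematical Programming}, 80:129--160, 1998.

\bibitem{LuMonteiro}
Z.~Lu and R.~D.~C. Monteiro. Error bounds and limiting behavior of weighted paths
associated with the SDP map $X^{1/2}SX^{1/2}$.
\emph{SIAM Journal on Optimization}, 15:348--374, 2004.

\bibitem{Luo}
Z.-Q. Luo, J.~F. Sturm, and S.~Zhang. Superlinear convergence of a symmetric
primal-dual path following algorithm for semidefinite programming.
\emph{SIAM Journal on Optimization}, 8:59--81, 1998.

\bibitem{MTY}
S.~Mizuno, M.~J. Todd, and Y.~Ye. On adaptive-step primal-dual interior-point
algorithms for linear programming.
\emph{Mathematics of Operations Research}, 18:964--981, 1993.

\bibitem{MST}
A.~Mohammad-Nezhad, P.~Sampourmahani, and T.~Terlaky. Ramification of weighted
central paths and super-linear interior-point methods for semi-definite
optimization. arXiv:2611.07080, 2026.

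\bibitem{Potra}
F.~A. Potra and R.~Sheng. On homogeneous interior-point algorithms for semidefinite
programming. \emph{Optimization Methods and Software}, 9:161--184, 1998.

\bibitem{Potra2}
F.~A. Potra and R.~Sheng. Superlinear convergence of interior-point algorithms for
semidefinite programming.
\emph{Journal of Optimization Theory and Applications}, 99:103--119, 1998.

\bibitem{Potra1}
F.~A. Potra and R.~Sheng. A superlinearly convergent primal-dual
infeasible-interior-point algorithm for semidefinite programming.
\emph{SIAM Journal on Optimization}, 8:1007--1028, 1998.

\bibitem{Sim1}
C.-K. Sim. Superlinear convergence of an infeasible predictor-corrector
path-following interior point algorithm for a semidefinite linear complementarity
problem using the Helmberg-Kojima-Monteiro direction.
\emph{SIAM Journal on Optimization}, 21:102--126, 2011.

\bibitem{Sim6}
C.-K. Sim. Interior point method on semi-definite linear complementarity problems
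using the Nesterov-Todd (NT) search direction: polynomial complexity and local
convergence. \emph{Computational Optimization and Applications}, 74:583--621, 2019.

\bibitem{Sim}
C.-K. Sim. Superlinear convergence of an interior point algorithm on linear
semi-definite feasibility problems. arXiv:2211.08215, version dated
August 20, 2024.

\bibitem{SimZhao}
C.-K. Sim and G.~Zhao. Asymptotic behavior of Helmberg-Kojima-Monteiro (HKM) paths
in interior point methods for monotone semidefinite linear complementarity problem:
general theory. \emph{Journal of Optimization Theory and Applications},
137:11--25, 2008.

\end{thebibliography}

\end{document}
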